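# Undecidability in Multidifferential Calculus: Derivate Containers, Open Mappings and Transversal Intersections

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We prove here that three basic questions of the nonsmooth calculus behind the Pontryagin Maximum Principle have no algorithmic answer. The calculus is that of J. Warga's derivate containers [17] and of their extension, H. J. Sussmann's multidifferentials [11].

Roughly, a compact set $\mathbf D$ of matrices is a multidifferential of a map $F$ at a point if $F$ can be approximated there, to first order, by $C^1$ maps whose derivatives lie arbitrarily close to $\mathbf D$. The set need not be convex, and this is why it can say more than Clarke's generalized Jacobian [4]. It is also not unique, so a user of the theory faces the following questions.

(Q1) Is a given set a multidifferential of a given map?

(Q2) Does a given map have some multidifferential consisting of surjective matrices, so that the open mapping theorem applies?

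(Q3) Which pairs $(\mathbf D_1,\mathbf D_2)$ force the images of any two maps with these multidifferentials to meet at points arbitrarily close to, and different from, the base point?

Question (Q3) asks for the sharp form of the separation theorem on which the Maximum Principle rests. Theorem 4.3.3 of [11] gives a sufficient condition. For maps defined on full neighborhoods, it requires that the ranges of $D_1$ and $D_2$ span the target for all $D_i\in\mathbf D_i$, and that one linear functional $\mu$ be nontrivial on all the intersections of these ranges.

Two examples show that something like $\mu$ is needed, and that $\mu$ itself is not necessary. Let $\mathbf D_1$ consist of the identity of $\mathbb R^2$, and let $\mathbf D_2$ be a set of unit vectors, regarded as linear maps $\mathbb R\to\mathbb R^2$.

(1) If $\mathbf D_2$ is the whole circle, the curves $\varepsilon e^{it/\varepsilon}$ show that it is a multidifferential of the zero map. So no intersection is forced.

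(2) If $\mathbf D_2$ consists of the arcs $[0,\pi/3]$, $[2\pi/3,\pi]$ and $[4\pi/3,5\pi/3]$, then there is no $\mu$. Yet an intersection is forced, by Fact 2.1.3 and Lemma 4.3.2 below.

One might hope that a finer criterion settles every case. We will show that none does, and that the same holds for (Q1) and (Q2).

Our main result (Theorem 4.1.1) gives *one* compact semialgebraic set $\mathbf D\subseteq\mathbb R^{24\times2}$ and explicit rational matrices $A_1,A_2,\dots$ with the following property:

> $\mathbf D$ *is a multidifferential of the linear map $A_e$ if and only if the $e$-th Turing machine halts on infinitely many inputs.*

Thus (Q1), for rational linear maps and semialgebraic sets, is $\Pi^0_2$-complete, which is strictly harder than the halting problem. The set of linear maps admitting $\mathbf D$ cannot even be computed approximately (Corollary 4.2.1).

For (Q3), it follows that no recursively enumerable list of valid sufficient conditions covers all the pairs that force an intersection (Theorem 4.3.3). This is so even when $\mathbf D_1$ is the identity and $\mathbf D_2$ is a finite union of rational cubes. A separate, topological argument shows that (Q2) is undecidable for Lipschitz semialgebraic functions $\mathbb R^{12}\to\mathbb R$ (Theorem 2.2.1). By contrast, the analogues of (Q1) and (Q2) for Clarke's Jacobian of a Lipschitz semialgebraic map are decidable, by Tarski's theorem [14].

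As a by-product, membership of $0$ in the quasiconvex hull of a compact semialgebraic subset of $\mathbb R^{18\times2}$ is undecidable (Theorem 4.4.1).

The main proof encodes tilings in a differential inclusion. The difficulty is that an inclusion $DH\in\mathbf D$ has no length scale, and that its approximate solutions may oscillate on many scales at once. We start from the complex form of V. Šverák's three-wave example ([13]; cf. [8], §4.7), and show that its small approximate solutions generate a grid of their own near every point. Symbols are attached to the grid by the two-gradient argument of Ball and James [1]. Uniform closeness to a linear map then forces each computation drawn on the grid to be finite, while mean value conditions force some of them to be long. These last two effects produce the two quantifiers of $\Pi^0_2$.

The simulation of machines by tiles is due to Wang [16] and Berger [2], and finite tilings on a blank background were used by Kari [6]. Theorem 2.2.1 rests on Novikov's theorem on homology spheres, which was applied to hypersurfaces by Nabutovsky [9]. Undecidability results of a different kind, for power series solutions of differential equations, are in [5]. We know of no earlier one for derivate containers or multidifferentials.

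**Remark.** We do not claim that the dimensions 24, 18 and 12 are optimal, although two independent variables are needed in the main theorem. Nor do we treat the later theories of generalized differentials in [12]. □

In §2 we recall the definitions, dispose of the simple cases, and treat (Q2). In §3 we study the inclusions attached to tile systems. In §4 we prove the main theorem and derive its consequences.

## 2 Multidifferentials of Homogeneous Maps

*Throughout the paper, norms are Euclidean, $B_r$ is the closed ball of radius $r$ about $0$, $B=B_1$, and $\mathbf D^\delta$ is the closed $\delta$-neighborhood of $\mathbf D$. Semialgebraic sets and maps are given by formulas with rational coefficients. First-order statements about them are therefore decidable [14].*

### 2.1 The Approximation Criterion

We use Definition 4.1.1 of [11] at the point $(0,0)$, with the whole space as the cone of directions.

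**Definition 2.1.1** A compact set $\mathbf D\subseteq\mathbb R^{m\times n}$ is a *multidifferential* of a set-valued map $F$ from $\mathbb R^n$ to $\mathbb R^m$ if the following holds. For every $\delta>0$ there are $\rho>0$ and a nonnegative function $\Theta$ with $\Theta(0+)=0$ such that, for every $\varepsilon>0$, there are a regular set-valued map $f\subseteq F$ and a $C^1$ map $H$ on $B_\rho$ satisfying
$$H(0)=0,\qquad DH(z)\in\mathbf D^\delta,\qquad |y-H(z)|\le\varepsilon+\Theta(|z|)|z|\quad\text{for } y\in f(z).$$
If $F$ is single-valued and one can take $\Theta=0$, then $\mathbf D$ is a *derivate container* of $F$. □

All we need to know about regular maps is that they have nonempty values and include the continuous maps ([11], §3.3).

**Fact 2.1.2** *If $F$ is continuous and positively homogeneous of degree one, the following are equivalent:*

*(i) $\mathbf D$ is a multidifferential of $F$;*

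*(ii) $\mathbf D$ is a derivate container of $F$;*

*(iii) for every $\delta>0$ there is a $C^1$ map $H$ on $B$ with $|H-F|\le\delta$ and $DH\in\mathbf D^\delta$.*

*Proof.* Subtracting $H(0)$ gives (iii)⇒(ii), and (ii)⇒(i) is trivial. Given (i), choose $r\le\rho$ with $\Theta\le\delta/2$ on $]0,r]$, take $\varepsilon=\delta r/2$, and use $H(rz)/r$. □

Let $\mathcal H(\mathbf D)$ be the set of linear maps of which $\mathbf D$ is a multidifferential. By (iii), it is closed, contains $\mathbf D$, and satisfies $\mathcal H(\mathbf D-A)=\mathcal H(\mathbf D)-A$. We call $\mathbf D$ *null* if $0\in\mathcal H(\mathbf D)$.

**Fact 2.1.3** *If $\mathbf D$ is convex, or if $m=1$, then $\mathcal H(\mathbf D)=\mathbf D$. If $n=1$ and $\mathbf D$ is semialgebraic, then $\mathcal H(\mathbf D)$ is the union of the convex hulls of the components of $\mathbf D$.*

*Proof.* Let $H$ be as in (iii) for a linear map $A$. The mean of $DH$ is within $O(\delta)$ of $A$, which settles the convex case. If $m=1$, then $H(z)-Az+3\delta|z|^2$ has an interior minimum, where $|DH-A|\le6\delta$.

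If $n=1$ and $\delta$ is small, then $H'$ stays near one of the finitely many components, and we take the mean again. Conversely, each point of the convex hull of a component is a limit of means of loops in that component. It suffices to integrate these loops, traversed rapidly. □

### 2.2 The Hypothesis of the Open Mapping Theorem

For a real-valued function, (Q2) asks whether some multidifferential omits $0$.

**Theorem 2.2.1** *There is no algorithm that decides whether a given Lipschitz, semialgebraic, positively homogeneous function $f:\mathbb R^{12}\to\mathbb R$ has a multidifferential not containing $0$. This remains true for functions that are $C^2$, with gradient bounded away from zero, outside the origin.*

*Proof.* By Novikov's theorem ([15], §10; cf. [3]), there is a computable sequence of triangulated homology 5-spheres for which simple connectivity is undecidable. Remove an open 5-simplex from one of them. This leaves an acyclic complex $P$ with the same fundamental group, which we embed linearly in $\mathbb R^{11}$ with rational vertices.

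Describe each simplex $\tau$ of $P$ by rational affine inequalities $l_{\tau,i}\le0$, and put
$$g=\prod_\tau\sum_i(l_{\tau,i})_+^3 .$$
Then $g\ge0$ is proper, semialgebraic and $C^2$, with zero set $P$. It has finitely many critical values, so we can compute a rational $r>0$ below all the positive ones.

Let $W=\{g\le r\}$. The gradient flow deforms $W$ into arbitrarily small neighborhoods of the polyhedron $P$, so $W$ is homotopy equivalent to $P$. It also gives $W\setminus P\cong\partial W\times\,]0,r]$. By general position, $\pi_1(\partial W)=\pi_1(W)=\pi_1(P)$.

Identify $\mathbb R^{11}\cup\{\infty\}$ with $S^{11}$ by stereographic projection, and set
$$h=1-(2-g/r)_+^3,\qquad f(z)=|z|\,h(z/|z|).$$
Then $\{h\le0\}=W$ and $0$ is a regular value of $h$. Since $|\nabla f|^2=h^2+|\nabla h|^2$, the function $f$ has the stated properties. We claim that it has a multidifferential omitting $0$ exactly when $\pi_1(P)$ is trivial.

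Suppose $\pi_1(P)$ is trivial. Then $W$ is contractible with simply connected boundary, so it is a ball, and an isotopy of $S^{11}$ carries it to a hemisphere ([7], §9). Transport $h$ by this isotopy, and then interpolate linearly with a linear function having the same sign. This gives a $C^1$ family $h_s$, $0\le s\le1$, with $h_0$ linear, $h_1=h$, and $0$ a regular value of each $h_s$.

Let $s(\cdot)$ go from $0$ to $1$ on a bounded interval, with very small derivative, and put
$$H(z)=|z|\,h_{s(\log|z|)}(z/|z|).$$
This function is linear near $0$, equals $f$ outside a ball, and has its gradient in a compact set $\mathbf E$ omitting $0$. Since $\varepsilon H(z/\varepsilon)\to f(z)$ uniformly, $\mathbf E$ is a multidifferential of $f$.

Conversely, suppose such a multidifferential exists. Then there is $c>0$ such that $f$ is a uniform limit on $B$ of smooth functions $H$ with $|\nabla H|\ge c$. Take a loop in the cone $\{f<0\}$. Scale it into a ball $B_\rho$, $\rho<1/2$, on which $|f|<c/4$, and span it by a disc there.

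Follow the flow of $-\nabla H/|\nabla H|$ for time $1/2$, which lowers $H$ by at least $c/2$. If $H$ is close enough to $f$, the loop stays in $\{f<0\}$ and the disc ends up there. So $\{f<0\}$, which is homotopy equivalent to $P$, is simply connected. □

## 3 Tile Systems

*Throughout this section, $z=(x,y)\in\mathbb R^2$ and $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. A **cell** is a square $k+[0,1]^2$ with $k\in\mathbb Z^2$.*

### 3.1 The Matrices of a Tile System

A *tile system* is a finite set $\Sigma\subseteq\mathbb Z$ of *symbols*, together with a set of *legal blocks* $\beta:\{0,1\}^2\to\Sigma$. An array of symbols is *legal* if all its $2\times2$ blocks are legal. A *configuration* is an array $c:\mathbb Z^2\to\Sigma$.

Define $U:\mathbb T\to\mathbb C^3$ and $\Phi:\mathbb T\to\mathbb R^3$ by
$$U(z)=\frac1{i\pi}\Big(e^{i\pi x},\,e^{i\pi y},\,e^{i\pi(x+y)}\Big),$$
$$\Phi(z)=\frac1\pi(1+\cos\pi x)^2(1+\cos\pi y)^2\Big(1,\ \tan\frac{\pi x}2,\ \tan\frac{\pi y}2\Big).$$
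The map $\Phi$ is a trigonometric polynomial. It vanishes, with its derivative, on the boundary of $[-1,1]^2$. It is an immersion in the interior, because the ratios of its components are coordinates there.

**Definition 3.1.1** A *state* is a triple $\sigma=(\zeta,\kappa,\beta)$, where $\kappa\in(\mathbb Z/2)^2$, $\zeta\in\kappa+[0,1]^2\subseteq\mathbb T$, and $\beta$ is a legal block. Its *amplitudes* $s_\rho$, $\rho\in(\mathbb Z/2)^2$, are given by $s_{\kappa+k}=\beta(k)$ for $k\in\{0,1\}^2$. Its *matrix* is
$$M(\sigma)=\Big(DU(\zeta),\ \big(s_\rho\,D\Phi(\zeta-\rho)\big)_{\rho}\Big)\in\mathbb R^{18\times2}.$$
We write $\mathbf K$ for the set of these matrices. □

The entries of $DU$ and $D\Phi$ are rational polynomials in the sines and cosines of $\pi x$ and $\pi y$. So $\mathbf K$ is compact and semialgebraic, and can be computed from the tile system.

A legal configuration $c$ has a *state at $z$*: choose a cell $k+[0,1]^2$ containing $z$, reduce $z$ and $k$ modulo 2, and take the block of $c$ at the corners of the cell. Define
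$$W^c_\rho(z)=c(k)\,\Phi(z-k)\qquad\text{if } k\equiv\rho \pmod 2\ \text{ and }\ |z-k|_\infty\le1 .$$
Then $(U,W^c):\mathbb R^2\to\mathbb R^{18}$ is bounded and $C^1$, and its derivative at $z$ is the matrix of the state of $c$ at $z$.

### 3.2 The Rigidity Lemma

The next lemma is a converse for approximate solutions. The three identities that open its proof are those of Šverák's example.

**Lemma 3.2.1** *Let $F_j=(u_j,w_j)$ be uniformly Lipschitz maps into $\mathbb C^3\times\mathbb R^{12}$, defined on discs exhausting $\mathbb R^2$. Let $\sigma_j=(\zeta_j,\kappa_j,\beta_j)$ be measurable fields of states with $DF_j-M(\sigma_j)\to0$ in $L^1_{loc}$. Then, along a subsequence, either*

*(i) $Du_j\to0$ weakly, or*

*(ii) $\zeta_j(z)\to\varphi+\omega z$ locally in measure, for some $\varphi\in\mathbb R^2$ and $\omega\in\mathbb R$.*

*If (ii) holds with $\omega\ne0$, there is a legal configuration $c$ such that $\sigma_j(z)$ converges locally in measure to the state of $c$ at $\varphi+\omega z$.*

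*Proof.* After subtracting constants and passing to a subsequence, $F_j\to(u,w)$ locally uniformly. Then the $2\times2$ minors of $DF_j$ converge weakly to those of the limit (cf. [8]).

Write $\zeta_j=(\zeta_j^1,\zeta_j^2)$, $a_j=e^{i\pi\zeta_j^1}$ and $b_j=e^{i\pi\zeta_j^2}$. Let $a,b,p$ be the weak limits of $a_j,b_j,a_jb_j$. Then
$$du^1=a\,dx,\qquad du^2=b\,dy,\qquad du^3=p\,(dx+dy),$$
so $a,b,p$ depend only on $x$, $y$, $x+y$, respectively. Weak continuity of $du^1\wedge du^2$, $d\bar u^1\wedge du^3$ and $du^3\wedge d\bar u^2$ gives
$$p=ab,\qquad b=\bar a\,p,\qquad a=p\,\bar b .$$
Hence $b=|a|^2b$ and $a=|b|^2a$, so $|a(x)|=|b(y)|\in\{0,1\}$ almost everywhere. This common value must be constant. If it is $0$, we have (i).

If it is $1$, then $a_j\to a$ and $b_j\to b$ strongly in $L^2_{loc}$. Integrating $a(x)b(y)=p(x+y)$ against a test function of one variable shows that $a$ and $b$ are smooth. Differentiation then gives $a'(x)/a(x)=b'(y)/b(y)$. This is an imaginary constant $i\pi\omega$, which proves (ii).

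Suppose $\omega\neq0$. After a change of variable, $\varphi+\omega z=z$. Fix $\rho$, and let $s$ be a weak limit of the amplitudes $s_{j,\rho}$. Then $Dw_\rho=s\,D\Phi(z-\rho)$. Since $D\Phi$ has rank two almost everywhere, weak continuity of the minors shows that $s_{j,\rho}^2\to s^2$ weakly. So $s_{j,\rho}\to s$ strongly, and $s$ takes values in $\Sigma$.

On an open square $|z-k|_\infty<1$ with $k\equiv\rho$, we have $ds\wedge d\Phi^i(z-\rho)=0$ in the sense of distributions, for $i=1,2,3$. As $\Phi(z-\rho)$ is an immersion there, $s$ is a constant, which we call $c(k)$.

Inside each cell, the discrete variables $\kappa_j$ and $\beta_j$ now converge in measure to those of $c$. In particular, every block of $c$ is legal. □

### 3.3 The Local Grid

*Throughout this subsection, $F_j=(u_j,w_j)$ are $C^1$ maps on $B$, $\sigma_j$ are measurable fields of states, and*
$$|F_j|\le\delta_j,\qquad |DF_j-M(\sigma_j)|\le\delta_j\quad\text{on } B,\qquad\delta_j\to0. \tag{3.3.1}$$

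Let $m_j(z,t)$ be the mean of $\partial_xu_j^1$ over $z+[-t,t]^2$. Then $|m_j(z,t)|\le\delta_j/t$. On the other hand, $m_j(z,t)$ tends to $\partial_xu^1_j(z)$ as $t\downarrow0$, uniformly in $z$, and this has modulus at least $1-\delta_j$.

For large $j$ and $z\in B_{1/2}$, let $r_j(z)$ be the *largest* $t\le1/4$ with $|m_j(z,t)|\ge1/2$. Then
$$0<\inf r_j\le\sup r_j\le2\delta_j,\qquad |m_j(z,r_j(z))|=\tfrac12. \tag{3.3.2}$$

Let $\omega_0$ be the unique positive solution of $|\sin\pi\omega|=\pi\omega/2$. Define the *spacing* $\ell_j(z)\in\{\pm r_j(z)/\omega_0\}$ and the *phase* $\theta_j(z)\in\mathbb T$ by choosing a pair $(\ell,\theta)$ that minimizes
$$\int_B\operatorname{dist}\big(\zeta_j(z+\ell\xi),\,\theta+\xi\big)\,d\xi .$$

**Lemma 3.3.1** *Let $z_j\in B_{1/3}$, and use the coordinate $\xi$ given by $z=z_j+\ell_j(z_j)\xi$. Along a subsequence, there are $\varphi\in\mathbb R^2$ and a legal configuration $c$ such that*

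*(i) $\sigma_j(z)$ converges locally in measure to the state of $c$ at $\varphi+\xi$;*

*(ii) $\ell_j(z)/\ell_j(z_j)\to1$ and $\theta_j(z)\to\varphi+\xi$, locally uniformly in $\xi$.*

*Proof.* Apply Lemma 3.2.1 to $F_j(z_j+r\,\cdot)/r$, with $r=r_j(z_j)$. By (3.3.2), the mean of the limit $a$ over $[-1,1]^2$ has modulus $1/2$. So the second alternative holds, with $|\omega|=\omega_0$. For large $j$ the minimization selects the sign of $\omega$, and (i) follows. This argument applies to any sequence in $B_{1/2}$.

Now let $z_j'$ have bounded $\xi$-coordinates. For fixed $0<t<1$, (i) gives
$$|m_j(z_j',t\,r_j(z_j))|\to\frac{\sin\pi\omega_0t}{\pi\omega_0t}>\frac12 .$$
By maximality, $\liminf r_j(z_j')/r_j(z_j)\ge1$. Therefore $|z_j-z_j'|=O(r_j(z_j'))$, and we may exchange the roles of the two points. So the ratio tends to $1$. The convergence of $\zeta_j$ in (i) then identifies the sign of $\ell_j(z'_j)$ and the limit of $\theta_j(z'_j)$. □

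We refer to this limit as a *blow-up at $z_j$*. If $v_j$ are uniformly Lipschitz functions, we may assume that $(v_j(z)-v_j(z_j))/\ell_j(z_j)$ also converges, locally uniformly in $\xi$.

Fix $0<\eta\le1/100$. A *node* of $F_j$ is a point $p\in B_{1/2}$ whose phase is within $\eta$ of some $\rho\in(\mathbb Z/2)^2$. Its *symbol* is the most frequent value of $s_{j,\rho}$ on $p+\ell_j(p)[-\frac12,\frac12]^2$. For $k\in\mathbb Z^2$, a *$k$-neighbor* of $p$ is a node within $3\eta|\ell_j(p)|$ of $p+\ell_j(p)k$.

**Lemma 3.3.2** *For all large $j$, every node $p\in B_{1/3}$ has the following properties.*

*(N1) It has a $k$-neighbor whenever $|k|_\infty\le2$.*

*(N2) Every node $q$ within $5|\ell_j(p)|$ of $p$ is a $k$-neighbor of $p$ for some $k$, and $|\ell_j(q)/\ell_j(p)-1|<\eta$.*

*(N3) For $|k|_\infty\le2$, all $k$-neighbors of $p$ have the same symbol, and these symbols form a legal array.*

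*Proof.* Otherwise, blow up at a sequence of nodes where one of the properties fails. Then $\varphi$ is within $\eta$ of $\mathbb Z^2$. By Lemma 3.3.1(ii), nodes accumulate only within $\eta$ of the points $\xi=k-\varphi$, and each of these points is a node for large $j$. By Lemma 3.3.1(i), the nodes near $k-\varphi$ eventually have symbol $c(k)$. So all three properties hold for large $j$, a contradiction. □

By (N2), being $0$-neighbors is an equivalence relation on the nodes in $B_{1/3}$. Also, if $|k|_\infty,|k'|_\infty\le1$, a $k'$-neighbor of a $k$-neighbor of $p$ is within $|\ell_j(p)|/2$ of $p+\ell_j(p)(k+k')$. By (N2), it is then a $(k+k')$-neighbor of $p$.

Hence the unit shifts are well defined on equivalence classes of nodes, *they commute*, and opposite shifts are mutually inverse, as long as we stay in $B_{1/3}$. We make no claim that the spacing is comparable at distant nodes.

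### 3.4 One Tile System for All Machines

Let $\mathcal M_1,\mathcal M_2,\dots$ be a standard enumeration of Turing machines, and let $\mathrm{INF}$ be the set of $e$ for which $\mathcal M_e$ halts on infinitely many inputs. A set is $\Pi^0_2$ if it has the form $\{e:\forall k\,\exists l\ R(e,k,l)\}$ with $R$ decidable. The set $\mathrm{INF}$ is $\Pi_2^0$-complete, so neither it nor its complement is recursively enumerable ([10], Ch. IV).

We call the symbol $0$ *blank* and all others *marked*. A *box* is a legal finite array consisting of a nonempty rectangle of marked symbols surrounded by one layer of blanks. Its width, height and column numbers refer to the marked rectangle.

**Lemma 3.4.1** *There are a tile system, some of whose marked symbols are called flagged, and sets $S_e$ of positive multiples of $4$, such that:*

*(T1) the blank block is legal, and the marked positions of any legal block form a product subset of $\{0,1\}^2$;*

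*(T2) every box has a type $e\ge1$, meaning that its height is in $S_e$ and its flagged symbols are exactly those in columns $0,e,2e,\dots$;*

*(T3) for every $T\in S_e$ there is a $T\times T$ box of type $e$;*

*(T4) $S_e$ is infinite if and only if $e\in\mathrm{INF}$.*

*Proof.* Consider a machine with a one-way tape of two tracks. Initially the first track holds arbitrary flags, and the second holds $1^n00\cdots$. The machine finds the first flagged position $e\ge1$, reads $n$, and simulates $\mathcal M_e$ on $n$, ignoring the other flags.

Replace each step by four. Then the halting time $T(e,n)$, when it exists, is a multiple of $4$ that exceeds $e$, $n$ and the number of positions visited. Let $S_e$ be the set of these times. This gives (T4).

We use the usual tiles for this machine. A marked symbol records the contents of one tape position before and after one step, including the head and its state if present. It also records whether the head crosses either side, in which direction and in which state. Adjacent marked symbols must match, and no step starts in the halting state.

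Impose (T1) and the following rules where marked symbols touch blanks. The lower side spells an initial tape, with the head in its initial state at the left end only. The head does not cross the lateral sides. No nonhalting state appears on the upper side. These are conditions on $2\times2$ blocks, and they say that a box is a complete halting computation, one step per row.

Finally, give each marked symbol three more bits, which must be constant along columns, rows and diagonals $x-y=\text{const}$, respectively. If two of them equal $1$, so must the third. The left column has column bit $1$, and the bottom row has row bit $1$. A symbol is flagged if its column bit is $1$, and in the bottom row this must agree with the first track.

In a box, let $e$ be the position found by the machine. It is less than both the width and the height. The main diagonal has bit $1$, so row $e$ has bit $1$. Comparing rows $e$ and $0$ along diagonals, we see that column $x\ge e$ is flagged exactly when column $x-e$ is. This proves (T2).

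For (T3), use a halting computation, and let the three bits indicate divisibility of $x$, $y$ and $x-y$ by $e$. □

## 4 The Undecidability Theorems

*Throughout §§4.1–4.3 we use the tile system of Lemma 3.4.1. A state, or a cell of a configuration, is **marked** or **flagged** if the lower left symbol of its block is. It is **mixed** if the block contains both marked and blank symbols.*

### 4.1 A Universal Set of Matrices

We first fix a layout for boxes. Let
$$\Lambda=\mathbb Z(6,0)+\mathbb Z(3,8),\qquad\Omega=[0,4]^2+\Lambda .$$
Every vertical line meets the interior of $\Omega$. So there is a smooth $\Lambda$-periodic function $g$, supported in that interior, with mean $1$ on every vertical line. Put
$$V_1(x,y)=\int_0^y\big(1-g(x,s)\big)\,ds .$$
Let $\psi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $[0,4]^2$, and supported in $]-1,5[^2$. Let $V_2$ be the sum of the $\Lambda$-translates of $(x+y)\psi$. Both $V_i$ are periodic. Fix an integer
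$$C\ge10+\sup|DV_1|+\sup|DV_2|+\sup|D\psi| .$$

Let $\mathbf D\subseteq\mathbb R^{24\times2}$ consist of the matrices $M(\sigma)$ followed by six rows $(p_i,q_i)\in[-C,C]^2$ that satisfy, for some $\alpha\in[0,1]$:

(D1) $q_1=1$ if $\sigma$ is not marked;

(D2) $p_2=q_2=1$ if $\sigma$ is marked;

(D3) $p_3,q_3\ge0$, and $p_3+q_3\ge1$ if $\sigma$ is mixed;

(D4) if $\sigma$ is marked and $\zeta=(x,y)$, then $p_4=\sin^2\pi y\,(2\chi\sin^2\pi x-\alpha)$, where $\chi=1$ if $\sigma$ is flagged and $\chi=0$ otherwise;

(D5) $(p_5,q_5)=(\alpha,0)$ and $(p_6,q_6)=(\alpha^2,0)$.

This set is compact and semialgebraic. Let $A_e$ be the matrix whose only nonzero entries are $p_5=1/e$ and $p_6=1/e^2$.

In the proof, (D1) will force marked symbols to occur, and (D2) will confine them to boxes. Condition (D3) will make some boxes large, and (D4), (D5) will fix their type.

**Theorem 4.1.1** *For every integer $e\ge1$, the following are equivalent:*

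*(a) $e\in\mathrm{INF}$;*

*(b) for every $\delta>0$ there is a smooth $\mathbb Z^2$-periodic map $G:\mathbb R^2\to\mathbb R^{24}$ with $A_e+DG\in\mathbf D^\delta$ everywhere;*

*(c) $\mathbf D$ is a derivate container of $z\mapsto A_ez$;*

*(d) $\mathbf D$ is a multidifferential of $z\mapsto A_ez$.*

*Proof.* The maps $A_ez+\varepsilon G(z/\varepsilon)$ and Fact 2.1.2 show that (b)⇒(c)⇒(d).

*Proof of (a)⇒(b).* Take a large $T=4t\in S_e$. Place copies of a $T\times T$ box of type $e$ with their lower left marked symbols at the points of $t\Lambda$, and put blanks elsewhere. This is a legal configuration $c$, whose marked cells fill $t\Omega$. We use $(U,W^c)$ as the first 18 components, and define six more.

The functions $v_1=tV_1(z/t)$ and $v_2=tV_2(z/t)$ satisfy (D1) and (D2).

Every mixed cell lies within distance $1$ of a line $x\in t\mathbb Z$ or $y\in t\mathbb Z$. Choose a smooth $t$-periodic function $h$ with $-4/t\le h'\le1$, and with $h'=1$ within distance $1$ of $t\mathbb Z$. Then $v_3=h(x)+h(y)$ satisfies (D3) up to an error of at most $8/t$.

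The function
$$b(x)=\int_0^x\Big(2\cdot\mathbf 1_{e\mathbb Z}(\lfloor s\rfloor)\sin^2\pi s-\frac1e\Big)\,ds$$
is $C^1$ and $e$-periodic, and $|b|\le1$. So (D4) holds, with $\alpha=1/e$, for
$$v_4(z)=\sin^2\pi y\sum_{\lambda\in\Lambda}\psi(z/t-\lambda)\,b(x-t\lambda_1).$$

Finally, let $v_5=x/e$ and $v_6=x/e^2$. All partial derivatives of the $v_i$ are bounded by $C$.

The resulting $C^1$ map has derivative in $\mathbf D^{8/t}$, and differs from $A_ez$ by a $48t\,\mathbb Z^2$-periodic map. Rescaling and mollifying give (b), because $t$ can be taken arbitrarily large.

*Proof of (d)⇒(a).* By Fact 2.1.2 there are $C^1$ maps $H_j=(F_j,v_{j,1},\dots,v_{j,6})$ on $B$ with
$$|H_j(z)-A_ez|\le\delta_j,\qquad DH_j\in\mathbf D^{\delta_j},\qquad\delta_j\to0 .$$
Select measurably a nearest point of $\mathbf D$ to $DH_j(z)$, with its state $\sigma_j(z)$ and parameter $\alpha_j(z)$. Then (3.3.1) holds. We define nodes using $\eta=1/(100C)$.

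*Step 1. For large $j$, every marked node $p\in B_{3/10}$ belongs to an array of successive neighbors whose symbols form a box.*

For large $j$, every marked node $q\in B_{1/3}$ satisfies
$$\frac{v_{j,2}(q')-v_{j,2}(q)}{\ell_j(q)}\ge\frac12\quad\text{for each $(1,0)$- or $(0,1)$-neighbor } q' . \tag{4.1.1}$$
Indeed, blow up at a sequence of marked nodes. The limit of $v_{j,2}$ is $2C$-Lipschitz and, by (D2), has gradient $(1,1)$ on the corresponding marked cell. The two nodes accumulate within $\eta$ of adjacent corners of that cell. So the lower limit of the quotient is at least $1-4C\eta$.

Consider a horizontal or vertical run of marked nodes in $B_{1/3}$. By (N2), $\ell_j$ has constant sign along it. Since $|v_{j,2}|\le\delta_j$, summing (4.1.1) gives $\sum|\ell_j|\le4\delta_j$. So the run has diameter $O(\delta_j)$. By (3.3.2), it has finitely many terms.

Take the maximal horizontal run through $p$, with the blank node at each end. The shifts commute, so (N3) and (T1) apply to this row and the one above it. They show that the upper row is either entirely blank, or marked in exactly the same positions. The same holds for the row below.

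We continue upward and downward until the vertical run through $p$ ends. All the nodes used lie within $O(\delta_j)$ of $p$, hence in $B_{1/3}$. Their symbols form a box.

*Step 2. There is a blow-up at points of $B_{1/4}$ in which all symbols are marked and $\alpha_j\to1/e$ locally in measure.*

By the divergence theorem, the mean of $DH_j$ over any fixed disc in $B$ tends to $A_e$. By (D3), the area of the set where $\sigma_j$ is mixed tends to $0$. By (D5), $\int_B(\alpha_j-1/e)^2\to0$. By (D1) and $q_1\ge-C$, the set of points of $B_{1/4}$ where $\sigma_j$ is marked has area at least some $\gamma>0$, for all large $j$.

Let $d_j=\mathbf 1_{\{\sigma_j\text{ mixed}\}}+|\alpha_j-1/e|$ on $B$, and $d_j=0$ elsewhere. Then $d_j\to0$ in $L^1$. By the Hardy–Littlewood inequality, there are sets $E_j\subseteq B_{1/4}$, with $|B_{1/4}\setminus E_j|\to0$, on which the maximal function of $d_j$ tends uniformly to $0$.

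By Vitali's lemma, there are disjoint discs with centers $z\in E_j$ and radii $|\ell_j(z)|$ whose fivefold enlargements cover $E_j$. The enlargements have total area at most $25\pi$. So in one of them, with center $z_j$, the marked set has density at least $\gamma/(100\pi)$.

Blow up at $z_j$. The limit configuration $c$ has a marked cell. Since $z_j\in E_j$, it has no mixed cell, and $\alpha_j\to1/e$ locally in measure. Hence every symbol of $c$ is marked.

*Step 3. The flags of $c$ have density $1/e$.*

Use $(x,y)=\varphi+\xi$ as coordinates in this blow-up, and let $v$ be the limit of $v_{j,4}$. Then $|\partial_yv|\le C$, and $\partial_xv$ is given by (D4) with $\alpha=1/e$.

Let $\nu_N$ be the number of flagged symbols among $c(0,0),\dots,c(N-1,0)$. Integration in $x$ gives
$$v(N,y)-v(0,y)=(\nu_N-N/e)\sin^2\pi y$$
for almost all $y\in[0,1]$, hence for all such $y$ by continuity. Comparing $y=0$ with $y=1/2$, we get
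$$|\nu_N-N/e|\le C. \tag{4.1.2}$$

*Step 4. Conclusion.*

For large $j$, the point with coordinates $(x,y)=(0,0)$ is a marked node. By Step 1 it lies in a box, of some type $e_j$ and height $T_j\in S_{e_j}$.

Fix $N$. For large $j$, the points of $[-N,N]^2\cap\mathbb Z^2$ are nodes, adjacent ones are neighbors, and their symbols are those of $c$. They are all marked, so they belong to this box. Therefore $T_j>N$ and, by (T2), $|\nu_N-N/e_j|\le1$. With (4.1.2), this yields
$$\Big|\frac1e-\frac1{e_j}\Big|\le\frac{C+1}N .$$
Since $N$ is arbitrary, $e_j=e$ for all large $j$, and $T_j\to\infty$. So $S_e$ is infinite, and (T4) gives (a). □

### 4.2 Exact and Approximate Decision Problems

By a *cubical set* we mean a finite union of closed cubes in $\mathbb R^{24\times2}$ with rational vertices. Given integers $e,k\ge1$, we can compute a cubical set $\mathbf P_{e,k}$ such that
$$\mathbf D-A_e\subseteq\operatorname{Int}\mathbf P_{e,k}\subseteq\mathbf P_{e,k}\subseteq(\mathbf D-A_e)^{1/k}.$$
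By Theorem 4.1.1 and Fact 2.1.2,
$$e\notin\mathrm{INF}\iff\mathbf P_{e,k}\text{ is not null for some }k. \tag{4.2.1}$$

**Corollary 4.2.1** *(i) Deciding whether a compact semialgebraic set is a multidifferential of a rational linear map is a $\Pi^0_2$-complete problem. It remains so when the set is fixed to be $\mathbf D$.*

*(ii) No algorithm computes $\operatorname{dist}(A,\mathcal H(\mathbf D))$ to prescribed accuracy for rational $A$.*

*(iii) No algorithm, given a cubical set $\mathbf P$, answers "yes" whenever the open inclusion $DG\in\operatorname{Int}\mathbf P$ has a smooth $\mathbb Z^2$-periodic solution, and "no" whenever $\mathbf P$ is not null.*

*Proof.* In Fact 2.1.2(iii) it suffices to consider $\delta=1/k$ and polynomial maps $H$ with rational coefficients. For given $k$ and $H$ the condition is decidable. So the problem in (i) is $\Pi^0_2$, and Theorem 4.1.1 shows that it is complete.

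An algorithm as in (ii) would enumerate the $e$ with $A_e$ outside the closed set $\mathcal H(\mathbf D)$. These form the complement of $\mathrm{INF}$, which is not recursively enumerable.

Run an algorithm as in (iii) on all the $\mathbf P_{e,k}$ in parallel. By Theorem 4.1.1(b) and (4.2.1), it answers "no" for some $k$ exactly when $e\notin\mathrm{INF}$. This is the same contradiction. □

### 4.3 Transversal Intersections

**Definition 4.3.1** Let $\mathbf D_i\subseteq\mathbb R^{m\times n_i}$, $i=1,2$, be compact. The pair $(\mathbf D_1,\mathbf D_2)$ *forces an intersection* if the following holds. Whenever $F_i$ are set-valued maps with multidifferentials $\mathbf D_i$, and $N_i$ are neighborhoods of $0$, the set $F_1(N_1)\cap F_2(N_2)$ contains nonzero points arbitrarily close to $0$. □

**Lemma 4.3.2** *Let $I$ be the identity of $\mathbb R^m$, and let $\mathbf E\subseteq\mathbb R^{m\times n}$ be compact and nonempty. Then $(\{I\},\mathbf E)$ forces an intersection if and only if $\mathbf E$ is not null.*

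*Proof.* If $\mathbf E$ is null, take $F_1=I$ and $F_2=0$.

Conversely, suppose the conclusion fails for some $F_i$ and $N_i$. By the open mapping theorem ([11], Theorem 4.4.1), a map having a multidifferential made of surjections sends neighborhoods of $0$ to neighborhoods of $0$. This applies to $F_1$. So there is $\gamma>0$ such that $F_2(N_2)$ has no nonzero point of norm less than $\gamma$.

Given $\delta>0$, let $(\rho,\Theta)$ be as in Definition 2.1.1 for $F_2$, and let $L$ bound the norms in $\mathbf E^\delta$. Choose $r\le\rho$ such that $B_r\subseteq N_2$, $\Theta\le\delta/2$ on $]0,r]$, and $(L+\delta)r<\gamma$. Take $f$ and $H$ for $\varepsilon=\delta r/2$.

For $z\in B_r$, every point of the nonempty set $f(z)$ has norm at most $(L+\delta)r$, and so equals $0$. Hence $|H|\le\delta r$ on $B_r$. The maps $H(rz)/r$ show that $\mathbf E$ is null. □

**Theorem 4.3.3** *Let $I$ be the identity of $\mathbb R^{24}$.*

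*(i) The pair $(\{I\},\mathbf D-A_e)$ forces an intersection if and only if $\mathcal M_e$ halts on only finitely many inputs.*

*(ii) Let $\mathcal C$ be any recursively enumerable family of pairs of compact semialgebraic sets, each of which forces an intersection. Then there is a cubical set $\mathbf P$, with $0\notin\mathbf P$, such that $(\{I\},\mathbf P)\notin\mathcal C$, although $(\{I\},\mathbf P^\delta)$ forces an intersection for all sufficiently small $\delta\ge0$.*

*Proof.* Part (i) follows from Lemma 4.3.2 and Theorem 4.1.1.

If $\mathcal C$ contained $(\{I\},\mathbf P_{e,k})$ for every $\mathbf P_{e,k}$ that is not null, then (4.2.1) and Lemma 4.3.2 would let us enumerate the complement of $\mathrm{INF}$. So it omits the pair for one such set $\mathbf P$. Since $\mathbf P$ is not null, $0\notin\mathbf P$. By Fact 2.1.2, $\mathbf P^\delta$ is not null for small $\delta$, and Lemma 4.3.2 applies. □

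**Remark 4.3.4** In all these pairs, the ranges of any two members span the target and meet nontrivially, so they are strongly transversal in the sense of [11]. What cannot be made effective is the additional hypothesis that the functional $\mu$ supplies there. Part (ii) applies, for example, to the family of all pairs for which the intersection property is provable in a given sound, recursively axiomatized theory. □

### 4.4 Approximation in the Mean

Undecidability persists if the derivatives are only required to approach the set in $L^1$. A matrix $A$ belongs to the *quasiconvex hull* $\mathbf K^{qc}$ of a compact set $\mathbf K$ if and only if $z\mapsto Az$ is a uniform limit on $B$ of uniformly Lipschitz maps $F_j$ with $\operatorname{dist}(DF_j,\mathbf K)\to0$ in $L^1$ ([8], §4).

**Theorem 4.4.1** *Let $\mathbf K\subseteq\mathbb R^{18\times2}$ be the set of matrices of an arbitrary tile system. The following are equivalent: (a) there is a legal configuration; (b) $\mathbf K$ is null; (c) $0\in\mathbf K^{qc}$. Consequently, no algorithm decides whether $0$ lies in the quasiconvex hull of a given compact semialgebraic subset of $\mathbb R^{18\times2}$.*

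*Proof.* The maps $\varepsilon(U,W^c)(z/\varepsilon)$ give (a)⇒(b), and (b)⇒(c) is clear.

Assume (c). Let $F_j$ be the corresponding maps, and select states whose matrices are nearest to $DF_j$. Choose Lebesgue points $z_j\in B_{1/2}$ of $DF_j$ at which the maximal function of $\operatorname{dist}(DF_j,\mathbf K)$ tends to $0$.

With $m_j$ as in §3.3, we have $|m_j(z_j,0+)|\to1$ and $|m_j(z_j,t)|\le\sup|F_j|/t$. So there are $r_j\to0$ with $|m_j(z_j,r_j)|=1/2$. The maps $F_j(z_j+r_j\,\cdot)/r_j$ satisfy the hypotheses of Lemma 3.2.1, and the value $1/2$ excludes both its first alternative and $\omega=0$. This gives (a).

By Berger's theorem [2], the existence of a legal configuration for a given tile system is undecidable. □

## References

[1] Ball, J. M., and R. D. James (1987), "Fine phase mixtures as minimizers of energy," *Arch. Rational Mech. Anal. 100*, 13-52.

[2] Berger, R. (1966), "The undecidability of the domino problem," *Mem. Amer. Math. Soc. 66*.

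[3] Chernavsky, A. V., and V. P. Leksine (2006), "Unrecognizability of manifolds," *Ann. Pure Appl. Logic 141*, 325-335.

[4] Clarke, F. H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.

[5] Denef, J., and L. Lipshitz (1984), "Power series solutions of algebraic differential equations," *Math. Ann. 267*, 213-238.

[6] Kari, J. (1994), "Reversibility and surjectivity problems of cellular automata," *J. Comput. System Sci. 48*, 149-182.

[7] Milnor, J. (1965), *Lectures on the h-Cobordism Theorem*, Princeton University Press.

[8] Müller, S. (1999), "Variational models for microstructure and phase transitions," in *Calculus of Variations and Geometric Evolution Problems*, Lecture Notes in Math. 1713, Springer, 85-210.

[9] Nabutovsky, A. (1995), "Non-recursive functions, knots 'with thick ropes,' and self-clenching 'thick' hyperspheres," *Comm. Pure Appl. Math. 48*, 381-428.

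[10] Soare, R. I. (1987), *Recursively Enumerable Sets and Degrees*, Springer, Berlin.

[11] Sussmann, H. J. (1998), "Multidifferential calculus: chain rule, open mapping and transversal intersection theorems," in *Optimal Control: Theory, Algorithms, and Applications*, W. W. Hager and P. M. Pardalos, Eds., Kluwer.

[12] Sussmann, H. J. (2002), "Warga derivate containers and other generalized differentials" and "Path-integral generalized differentials," in *Proc. 41st IEEE Conference on Decision and Control*, Las Vegas.

[13] Šverák, V. (1992), "Rank-one convexity does not imply quasiconvexity," *Proc. Roy. Soc. Edinburgh Sect. A 120*, 185-189.

[14] Tarski, A. (1951), *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

[15] Volodin, I. A., V. E. Kuznetsov and A. T. Fomenko (1974), "The problem of discriminating algorithmically the standard three-dimensional sphere," *Russian Math. Surveys 29*, no. 5, 71-172.

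[16] Wang, H. (1963), "Dominoes and the AEA case of the decision problem," in *Proc. Sympos. Math. Theory of Automata*, Polytechnic Press, Brooklyn, 23-55.

[17] Warga, J. (1981), "Fat homeomorphisms and unbounded derivate containers," *J. Math. Anal. Appl. 81*, 545-560.
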